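# Adaptive Submodular Bandits with an Unknown Objective and Latent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing polynomial regret bounds for adaptive submodular maximization need independent item states, or a known or parametric gain function. We assume neither. Our objective is an arbitrary unknown adaptive monotone and adaptive submodular function whose bounded increments are observed. The states are independent only given a hidden type with $M$ values. We propose an algorithm that chooses at most $B$ of $L$ items per episode and competes with a fraction $(1+\sqrt{K/B})^{-2}$ of the optimal adaptive $K$-step policy. The fraction is $1/4$ for $B=K$ and at least $1-\varepsilon$ for $B\ge 4K/\varepsilon^2$. With $q$ states per item, the regret in $n$ episodes is $\tilde O(L\sqrt{nBMq})$, using exponential time. When the type model is known, the regret is $O(\sqrt{nBLM\log L})$ for every $q$, using polynomial time. We also prove that the greedy ratio cannot be learned uniformly in $q$. For $B=K$, no ratio above $2-\sqrt2<1-1/e$ admits a sublinear regret bound independent of $q$, even when the type model is known.

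## 1 Introduction

In adaptive submodular maximization [13], we choose items one at a time and see the state of each chosen item. If the objective and the distribution of states are known, the greedy policy earns a fraction $1-1/e$ of the optimum. Gabillon *et al.* [11] showed how to learn this policy from repeated interaction. They assumed that the states are independent, and that the gain of an item is a known function times an unknown probability. Their conclusions identify both assumptions as limitations. In preference elicitation, for instance, all answers come from the same user and are therefore correlated.

We remove both assumptions together. The states are correlated through a latent type, such as the taste of a user, and the objective has no parametric form. Two natural approaches fail here. We cannot tabulate the gains, because there are exponentially many observations and the learner may never see one twice. We also cannot settle for a fixed set of items, because it can be worse than a policy by an unbounded factor.

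The paper has three contributions. First, we give an algorithm that never estimates the objective. It samples a type from a posterior and learns which item to choose for that type. Second, we prove that its regret is polynomial against $1/4$ of the optimal adaptive policy, and against a fraction $1-\varepsilon$ when it may choose $4K/\varepsilon^2$ items. Third, we prove two lower bounds. One shows that the ratio $1-1/e$ is out of reach when items have many states. The other shows that, for a known type model and $B=K$, our regret bound cannot be uniformly improved beyond a logarithmic factor. In particular, the best ratio that can be learned with $K$ items and a known type model, uniformly in the number of states, lies between $1/4$ and $2-\sqrt2$.

## 2 Adaptive Submodularity

Let $I=[L]$ be a set of $L\ge2$ items, each with $q<\infty$ possible states. The state vector $\phi$ has distribution $P$. The reward of $A\subseteq I$ is $f(A,\phi)$, with $f(\emptyset,\phi)=0$. An *observation* $\mathbf y$ assigns states to a set of items $\mathrm{dom}(\mathbf y)$. We write $\phi\sim\mathbf y$ if $\phi$ agrees with $\mathbf y$, and $\phi\langle A\rangle$ for the restriction of $\phi$ to $A$. The *expected gain* of item $i$ is

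$$g_i(\mathbf y)=\mathbb E[f(\mathrm{dom}(\mathbf y)\cup\{i\},\phi)-f(\mathrm{dom}(\mathbf y),\phi)\mid\phi\sim\mathbf y].$$

It vanishes for $i\in\mathrm{dom}(\mathbf y)$, and we set it to zero if $\mathbf y$ has probability zero.

**Definition 1.** *The pair $(f,P)$ is* admissible *if:*

1. *$0\le g_i(\mathbf y')\le g_i(\mathbf y)$ whenever $\mathbf y'$ extends $\mathbf y$, and*
2. *$|f(A\cup\{i\},\phi)-f(A,\phi)|\le1$ for all $A$, $i$ and $\phi$.*

The first condition is adaptive monotonicity and submodularity [13]. The second fixes the scale.

A *policy* $\pi$ chooses items using the states that it has seen and its own randomness. It ends with a set $\pi(\phi)$ and has value $V(\pi)=\mathbb E f(\pi(\phi),\phi)$. We denote by $\mathrm{OPT}$ the largest value of a policy that chooses at most $K$ items.

## 3 Unknown Objectives in Bandit Setting

### 3.1 Model

There are $n$ episodes with independent states $\phi_t\sim P$. In episode $t$, the learner builds a set $A_t$ of at most $B$ items, where $K\le B\le L$. After choosing an item, it sees the state of that item and the resulting increment of $f$. It knows nothing about $f$ except that $(f,P)$ is admissible. Its *$\alpha$-regret* is

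$$R_\alpha(n)=\alpha\, n\,\mathrm{OPT}-\mathbb E\sum_{t=1}^n f(A_t,\phi_t).$$

**Definition 2.** *An* $M$-type model *is a distribution of a type $x\in[M]$ and a state vector of the form $Q(x,\phi)=\mu_x\prod_{i}Q_{x,i}(\phi[i])$.*

The learner is not told the type. It is given a finite list $\mathcal Q$ of $M$-type models, and we define

$$H=\log|\mathcal Q|+M\log L,\qquad \eta=\min_{Q\in\mathcal Q}\mathrm{TV}(P,Q),$$

where the total variation distance compares the distributions of $\phi$. A known model is a list of length one, and an unknown model is handled by a grid. The learner does not need to know $\eta$. We do not assume that the types are separated or identifiable, or that $f$ is adaptive submodular given the type.

Adaptivity matters in this model even for binary states. Take $M$ groups of $K$ items and a uniform type $x$. Items in group $x$ have state $1$, and all others have state $0$. Let $f$ be the number of chosen items in group $x$ plus the number of other groups touched. An unchosen item has gain one until a $0$ is seen in its group, and gain zero afterwards. So the pair is admissible and $\mathrm{OPT}=K$. A fixed set of $K$ items earns at most $M+K/M$, which is $2\sqrt K$ for $M=\sqrt K$.

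### 3.2 Algorithm

Our algorithm, *Posterior Sampling on Menus* (PSM), is shown in Algorithm 1. Step $k$ chooses from a random *menu* $W_k$, which is drawn once and kept for all episodes.

---

**Algorithm 1** PSM: Posterior sampling on menus.

**Input:** List $\mathcal Q$, horizon $n$, rates $\tau_1,\dots,\tau_B\in(0,1)$.

For each $k$, put each item in $W_k$ independently with probability $\tau_k$. Set all weights $w_k(Q,x,i)$ to $1$.

In each episode $t$, start with $A=\emptyset$. For $k=1,\dots,B$, skipping empty menus:

1. Let $\mathbf y=\phi_t\langle A\rangle$. For each $Q\in\mathcal Q$, draw a type $x_Q\sim Q(\cdot\mid\mathbf y)$. Use $x_Q=1$ if $Q(\mathbf y)=0$.
2. Compute the distributions
$$u(Q)\propto\prod_{x}\sum_{j\in W_k}w_k(Q,x,j),\qquad \nu(i)=\sum_Q u(Q)\frac{w_k(Q,x_Q,i)}{\sum_{j\in W_k}w_k(Q,x_Q,j)}\quad(i\in W_k).$$
3. Draw $i\sim\nu$, add it to $A$, and observe the increment $r$. If $i$ was already in $A$, then $r=0$.
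4. For each $Q$, multiply $w_k(Q,x_Q,i)$ by $\exp\!\big(-\lambda_k\frac{1-r}{2\nu(i)}\big)$, where $\lambda_k=\sqrt{2H/(n|W_k|)}$.

---

Each step is a copy of Exp4 [3]. Its experts are pairs $(Q,\sigma)$, where $\sigma:[M]\to W_k$ is a table. Such an expert recommends $\sigma(x_Q)$ and has weight $\prod_x w_k(Q,x,\sigma(x))$. Because the weights factor, a step takes $O(|\mathcal Q|ML)$ arithmetic operations.

The menus guarantee that, before step $k$, the learner cannot have touched the *hidden set*

$$U_k=I\setminus(W_1\cup\dots\cup W_{k-1}).$$

Imagine an adviser who knows $f$ and sees the states in $U_k$. The advice can be arbitrarily complicated, but it is related to the learner's observation only through the type. So a random table imitates it. We show that such an adviser can also find good items.

### 3.3 Analysis

The lemmas used below are proved in Appendix A.

**Theorem 1.** *Let $(f,P)$ be admissible and let $\alpha=(1+\sqrt{K/B})^{-2}$. Then PSM with $\tau_k=1/(\sqrt{KB}+k)$ satisfies*

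$$R_\alpha(n)\le\sqrt{8nBLH}+2\eta Bn.$$

*Proof.* Pick an episode uniformly at random, and let $\phi$ be its state. Let $F_k$ be the expected reward of the learner after step $k$ of that episode, with $F_0=0$. Fix $k$ and let $\mathbf y$ be the observation before step $k$. Write $s=\sqrt{KB}$. The set $U_k$ contains each item independently with probability

$$p_k=\prod_{l<k}(1-\tau_l)=\frac{s}{s+k-1}.$$

The proof has three parts.

First, we construct the adviser. It ranks all items while looking only at states in $U_k$. Starting from the empty observation $\mathbf u_0$, it sets

$$j_l=\mathop{\arg\max}_{i\notin\{j_1,\dots,j_{l-1}\}}g_i(\mathbf u_{l-1}),\qquad \mathbf u_l=\phi\langle\{j_1,\dots,j_l\}\cap U_k\rangle,\tag{1}$$

with ties broken by index. Let $T_l$ be the first $\min(l,L)$ items in the ranking, and let $V_l=\mathbb Ef(T_l,\phi)$. Let $N$ be an independent geometric variable with $\Pr(N\ge l)=(1-\tau_k)^{l-1}$. By Lemma 3, and because $\tau_k/p_k\le1/s$,

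$$\mathbb EV_N\ge\frac{p_k}{p_k+K\tau_k}\,\mathrm{OPT}\ge\frac{s}{s+K}\,\mathrm{OPT}.\tag{2}$$

Second, we bound the progress at step $k$. The adviser recommends the highest ranked item $J$ in $W_k$, or nothing if $W_k$ is empty. The menu $W_k$ is independent of $(\mathbf y,U_k,\phi)$. Given these variables, $J=j_l$ therefore has probability $\tau_k\Pr(N\ge l)$. Hence

$$\mathbb E g_J(\mathbf y)=\tau_k\,\mathbb E\sum_{i\in T_N}g_i(\mathbf y)\ge\tau_k(\mathbb EV_N-F_{k-1}).\tag{3}$$

The inequality is Lemma 1. It applies because, given the menus, the earlier episodes and $N$, both $T_N$ and the learner's first $k-1$ steps are policies. The recommendation $J$ is a function of $U_k$, $\phi\langle U_k\rangle$ and $W_k$. So Lemma 2 gives

$$F_k-F_{k-1}\ge\mathbb Eg_J(\mathbf y)-\xi_k,\qquad \xi_k=2\eta+\sqrt{8LH\tau_k/n}.\tag{4}$$

Finally, we combine Equations 2–4 and multiply by $s+k$:

$$(s+k)F_k\ge(s+k-1)F_{k-1}+\frac{s}{s+K}\mathrm{OPT}-(s+k)\xi_k.$$

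We sum over $k$ and use $(s+k)\sqrt{\tau_k}\le\sqrt{s+B}$ to get

$$F_B\ge\frac{Bs}{(s+B)(s+K)}\mathrm{OPT}-2\eta B-B\sqrt{\frac{8LH}{n(s+B)}}.$$

The coefficient of $\mathrm{OPT}$ is $\alpha$, because $s/B=K/s=\sqrt{K/B}$. The last term is at most $\sqrt{8BLH/n}$, and the total expected reward is $nF_B$. ∎

**Corollary 1.** *Let $(f,P)$ be admissible, let $P$ come from an $M$-type model with known $M$, and let $\alpha$ be as in Theorem 1.*

*(a) If the model is known, then $R_\alpha(n)\le\sqrt{8nBLM\log L}$ is achievable in polynomial time.*

*(b) If it is unknown, then $R_\alpha(n)=O\big(L\sqrt{nBMq\log(nBLMq)}\big)$ is achievable in exponential time.*

*(c) If it is unknown, $q=2$ and $B\ge2$, then $R_\alpha(n)=\tilde O(BL(L+M)n^{4/5})$ is achievable in time $(LMn)^{O(M^2)}$.*

Part (a) is Theorem 1 with $|\mathcal Q|=1$. The lists for (b) and (c) are built in Appendix B.

A different adviser nearly recovers the greedy ratio when items are replaceable. Let $\mathrm{OPT}_\delta$ be the expected optimal $K$-step value when each item is available independently with probability $\delta$ and the policy knows which items are available.

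**Theorem 2.** *Let $(f,P)$ be admissible, $B=K$ and $\delta\in(0,1)$. The total expected reward of PSM with $\tau_k=\tau=1-\delta^{1/K}$ is at least*

$$(1-1/e-\delta)\,n\,\mathrm{OPT}_\delta-\sqrt{8nKLH\log(1/\delta)}-2\eta Kn.$$

*Proof.* Let $T$ be the set chosen by the best $K$-step policy restricted to $U_k$. Its expected reward is at least $\mathrm{OPT}_\delta$, because $(1-\tau)^{k-1}\ge\delta$. Let $J$ be uniform in $T\cap W_k$, or nothing if this set is empty. Each item of $T$ equals $J$ with probability $(1-(1-\tau)^{|T|})/|T|\ge(1-\delta)/K$. Lemmas 1 and 2 give

$$F_k-F_{k-1}\ge\tfrac{1-\delta}{K}(\mathrm{OPT}_\delta-F_{k-1})-\xi_k.$$

Hence $F_K\ge(1-e^{\delta-1})\mathrm{OPT}_\delta-\sum_k\xi_k$. The claim follows from $e^{\delta-1}\le1/e+\delta$ and $\tau\le\log(1/\delta)/K$. ∎

### 3.4 Discussion of Theoretical Results

Theorem 1 contains no measure of the complexity of $f$. The learner pays for the list of models and for one item per type and step. The gains may depend on every detail of the observation, but the learner uses the observation only through posteriors over types.

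The ratio does not depend on $M$ or on the strength of the correlations. It equals $0.64>1-1/e$ at $B=16K$, and tends to one as $B/K$ grows. With $B=K$, Theorem 2 approaches $1-1/e$ whenever a small random sample of the items nearly preserves the optimum. One example is a pool with many interchangeable copies of each item.

The benchmark differs from that in [11], where the regret is logarithmic, depends on gaps, and is measured against the greedy policy. Our bounds hold in the worst case and are measured against a fraction of the optimal policy.

## 4 Lower Bounds

Corollary 1(a) holds for any number of states. We now show that no such bound reaches the ratio $1-1/e$.

**Theorem 3.** *Let $\beta\ge1$ be an integer and $\alpha>1+\beta-\sqrt{1+\beta^2}$. There exist $K$, $L$, $M$ and $c>0$ with the following property. For every $n$, there is an $M$-type model $P$ with $q=O(n)$ such that every learner that knows this model and has budget $B=\beta K$ suffers $R_\alpha(n)\ge cn$ on some admissible pair $(f,P)$.*

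For $\beta=1$ the threshold is $2-\sqrt2\approx0.586$. For large $\beta$ it is about $1-1/(2\beta)$. So learning a ratio $1-\varepsilon$ uniformly in $q$ requires $\Omega(K/\varepsilon)$ items, whereas $O(K\log(1/\varepsilon))$ suffice when $f$ is known [13].

*Proof.* We build an instance in which one item reveals the valuable items, but in a code that cannot be learned. Let $K,m\ge2$ and $\Lambda$ be integers, and set

$$z=\beta+\sqrt{1+\beta^2},\quad G=K-1,\quad D=\lceil zK\rceil,\quad \rho=1-1/m,\quad p=1/m^2.$$

One item is the *guide* and the other $L-1$ are *ordinary*. Each ordinary item is *lucky* independently with probability $p$, and its state says whether it is lucky or unlucky. The type $x$ is the set of lucky items, so $M=2^{L-1}$. The state of the guide is $(x,h,v)$, where $h\in[\Lambda]$ and $v\in[m^2]^{L-1}$ are uniform and independent of everything else.

The objective depends on a secret table $\theta\in[m^2]^{\Lambda\times(L-1)}$. An ordinary item $j$ is *marked* if $v_j=\theta_{h,j}$. For a set $A$, let $\ell$ be its number of lucky items, and let

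$$d=(D-\#\text{unlucky items in }A)^+,\qquad b=(G-\#\text{lucky marked items in }A)^+.$$

With $\kappa=(1+G/m)/(1-p)$ and $S(d)=\kappa\sum_{i=1}^d\max(i,G)$, define

$$f_\theta(A,\phi)=1-\frac{\Psi}{S(D)},\qquad \Psi=\begin{cases}\rho^\ell S(d)&\text{if the guide is not in }A,\\ \rho^\ell d\,b&\text{if the guide is in }A.\end{cases}\tag{5}$$

Lemma 4 shows that $(f_\theta,P)$ is admissible and $f_\theta\in[0,1]$. A policy that knows $\theta$ can choose the guide and then $G$ lucky marked items, which earns $1$. Such items exist with probability tending to one as $L\to\infty$, so $\mathrm{OPT}\to1$.

Now draw $\theta$ uniformly and fix an episode. Its index $h$ is new with probability at least $1-n/\Lambda$. In that case, the marks are independent Bernoulli($p$) variables given the past and the current state. The feedback depends only on the marks of chosen items. So the learner chooses a marked item with probability at most $Bp+n/\Lambda$. If it chooses none, then $b=G$, and $\Psi\ge\rho^B(D-B)G$ in both cases of Equation 5. Its expected reward is therefore at most

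$$1-\frac{2\rho^B(D-B)G}{\kappa(D^2+G^2+D-G)}+Bp+\frac n\Lambda.$$

Let $m\to\infty$ and then $K\to\infty$. The first three terms tend to

$$1-\frac{2(z-\beta)}{z^2+1}=1-\frac1z=1+\beta-\sqrt{1+\beta^2}.$$

Given $\varepsilon>0$, fix $K$ and $m$ so that these terms are within $\varepsilon$ of the limit. Fix $L\ge B$ so that $\mathrm{OPT}\ge1-\varepsilon$, and take $\Lambda=\lceil n/\varepsilon\rceil$. The regret per episode, averaged over $\theta$, is at least $\alpha(1-\varepsilon)-(1-1/z)-2\varepsilon$. This is a positive constant for small $\varepsilon$. ∎

The next result concerns the dependence on $L$ and $M$.

**Theorem 4.** *Let $\alpha\in(0,1]$, $B=K\ge12/\alpha$, $L\ge24K/\alpha$ and $n\le\alpha LM/(24K)$. There is an $M$-type model $P$ with $q=M$ such that every learner that knows this model suffers $R_\alpha(n)\ge\alpha Kn/4$ on some admissible pair $(f,P)$.*

*Proof.* The type $x$ is uniform and every item has state $x$. For each type, form a set $Z_x$ by including each item independently with probability $2K/L$. Let

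$$f(A,\phi)=|A\cap Z_x|+\mathbb 1\{A\not\subseteq Z_x\}.$$

The first item always gains $1$ and reveals $x$. For fixed $x$, the function is monotone and submodular. So the pair is admissible. By Chebyshev's inequality, $\mathbb E\,\mathrm{OPT}\ge\mathbb E\min(K,|Z_x|)\ge K/2$.

Each pair $(x,i)$ tried for the first time satisfies $i\in Z_x$ with probability $2K/L$. Before any episode, the learner has thus found at most $2nK^2/L$ such pairs in expectation. On average, a fraction $1/M$ of them belongs to the current type. Its expected reward in the episode is at most $1+2K^2/L+2nK^2/(LM)\le\alpha K/4$. Averaging over the sets $Z_x$ proves the claim. ∎

For constant $\alpha$ and the largest allowed $n$, this is $\Omega(\sqrt{nKLM})$. At that horizon it matches Corollary 1(a) up to a factor $O(\sqrt{\log L})$.

## 5 Related Work

The problem was introduced in [11] and extended to generalized linear models in [12]. Agarwal *et al.* [1], Hu and Ghuge [15], and Zhuo and Nagarajan [25] obtain $\sqrt n$ approximate regret for broad classes of stochastic problems, including stochastic submodular maximization. They assume independent states and a known objective. In that problem, a fixed set already achieves the ratio $1-1/e$ [2].

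Unknown submodular objectives have been studied against the best fixed set [22, 19], or through a given class of policies or regression functions [20, 9]. Tekin and van der Schaar [24] learn a myopic policy over a finite state space, which in our problem is exponentially large. Kwon *et al.* [16] learn near-optimal policies in episodic latent bandits with additive rewards, using a number of episodes exponential in $\min(M,K)$.

Several of our tools are borrowed. Streeter and Golovin [22] use one no-regret learner per step. Random menus appear in stochastic greedy methods [18, 10], where they save queries. The deferred coin flips in Lemma 3 follow analyses of greedy on a random sample [8, 23]. Exchanging a posterior sample with the truth is the basic identity of Thompson sampling [21], which has been applied to latent bandits [14]. Two conditionally independent views also underlie co-training [5]. To our knowledge, the use of a hidden set to reduce an arbitrary objective to a table is new, as is the construction in Theorem 3.

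## 6 Conclusions

When states are correlated through a latent type, an arbitrary admissible objective can be maximized to a constant ratio with polynomial regret. The ratio approaches one with a constant factor more items. The greedy ratio itself cannot be learned with $K$ items uniformly in the number of states.

Three questions remain open. We have not found the exact threshold between $1/4$ and $2-\sqrt2$, nor the exact budget between $K/\varepsilon$ and $K/\varepsilon^2$. Theorem 3 uses a number of states that grows with $n$, so it does not rule out the ratio $1-1/e$ with regret polynomial in $q$. Finally, for an unknown model we prove polynomial running time only for binary states and fixed $M$.

## A Technical Lemmas

In Lemmas 1–3, the pair $(f,P)$ is admissible. The first lemma is the standard concatenation argument of [13].

**Lemma 1.** *The value of a policy is the expected sum of the gains $g$ along its run. If $\pi$ and $\pi'$ run on the same $\phi$, possibly with shared randomness, and $\mathbf y$ is the final observation of $\pi$, then*

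$$V(\pi')\le V(\pi)+\mathbb E\sum_{i\in\pi'(\phi)}g_i(\mathbf y).$$

*In particular, $V(\pi')\le V(\pi)$ if $\pi'(\phi)\subseteq\pi(\phi)$ always holds.*

*Proof.* Condition on the randomness of the policies. The event of reaching a node with observation $\mathbf u$ is exactly $\{\phi\sim\mathbf u\}$, which proves the first claim. Now compute $\mathbb Ef(\pi(\phi)\cup\pi'(\phi),\phi)$ in two ways. Running $\pi'$ first shows that it is at least $V(\pi')$, since gains are non-negative. Running $\pi$ first shows that it is at most the right-hand side, since all later observations extend $\mathbf y$. ∎

**Lemma 2.** *Run PSM with any rates, and define $F_k$, $\phi$ and $\mathbf y$ as in the proof of Theorem 1. Let $J\in W_k\cup\{\bot\}$ be a possibly randomized function of $(U_k,\phi\langle U_k\rangle,W_k)$, and let $g_\bot=0$. Then*

$$F_k-F_{k-1}\ge\mathbb Eg_J(\mathbf y)-2\eta-\sqrt{8LH\tau_k/n}.$$

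*Proof.* Condition on the menus. If $W_k$ is empty, both the learner and $J$ gain zero. Otherwise, replace $\bot$ by a fixed item of $W_k$, which cannot decrease $g_J$.

Let $Q\in\mathcal Q$ attain $\eta$. We define a random table $\sigma$. For each type $x$, draw a fresh state $\phi^x\sim Q(\cdot\mid x)$ and set

$$\sigma(x)=J(U_k,\phi^x\langle U_k\rangle,W_k).$$

First, we compare the learner with the expert $(Q,\sigma)$. We use the following bound [17, Theorem 18.1 and its proof]. For fixed sequences of advice and of losses in $[0,1]$, Exp4 with $m$ arms, at most $e^H$ experts and rate $\lambda$ has expected regret at most $H/\lambda+\lambda nm/2$.

The steps before $k$ never use the choices made at step $k$, in any episode. So we may condition on $\sigma$, all states, the randomness of those steps, and the types sampled at step $k$. This fixes the advice and the losses $(1-r)/2$ of all arms. Per episode, the expected increment of the learner is therefore at least that of the expert minus $\sqrt{8|W_k|H/n}$.

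Second, we compare the expert with $J$. Condition on the earlier episodes and on the random seeds of the first $k-1$ steps in the current episode. These steps then form a deterministic policy that looks only at states outside $U_k$. The table $\sigma$ is independent of this conditioning. Given $\mathbf y$, the item $\sigma(x_Q)$ is independent of $\phi$. So the expected increment of the expert is $\mathbb Eg_{\sigma(x_Q)}(\mathbf y)$.

Keep this policy and the function $g$ fixed, and suppose that $(X,\phi)$ is drawn from $Q$. The posterior of $X$ is $Q(\cdot\mid\mathbf y)$, so $(\mathbf y,x_Q)$ has the same distribution as $(\mathbf y,X)$. Given $X$, the states $\phi\langle U_k\rangle$ are independent of $\mathbf y$ and are distributed as $\phi^X\langle U_k\rangle$. Hence

$$(\mathbf y,\sigma(x_Q))\ \stackrel{d}{=}\ (\mathbf y,\sigma(X))\ \stackrel{d}{=}\ (\mathbf y,J).$$

The first and last pairs are generated from $\phi$ without using $X$. Drawing $\phi$ from $P$ instead changes each of their distributions by at most $\eta$ in total variation. Since $g\in[0,1]$, we get $\mathbb Eg_{\sigma(x_Q)}(\mathbf y)\ge\mathbb Eg_J(\mathbf y)-2\eta$.

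Finally, we average over the menus and use $\mathbb E\sqrt{|W_k|}\le\sqrt{L\tau_k}$. ∎

**Lemma 3.** *Let $U$ contain each item independently with probability $p$, independently of $\phi$. Define the ranking by Equation 1 with $U$ in place of $U_k$. Let $N\ge1$ be an independent geometric variable with parameter $\tau$. Then $\mathbb EV_N\ge\frac{p}{p+K\tau}\mathrm{OPT}$.*

*Proof.* Let $\gamma_l=\mathbb Eg_{j_l}(\mathbf u_{l-1})$ for $l\le L$, and $\gamma_l=0$ for $l>L$. The observation $\phi\langle T_{l-1}\rangle$ extends $\mathbf u_{l-1}$. So every $i\notin T_{l-1}$ satisfies

$$g_i(\phi\langle T_{l-1}\rangle)\le g_i(\mathbf u_{l-1})\le g_{j_l}(\mathbf u_{l-1}),$$

while the items in $T_{l-1}$ have gain zero at $\phi\langle T_{l-1}\rangle$. Lemma 1 gives

$$\mathrm{OPT}\le V_{l-1}+K\gamma_l\le V_l+K\gamma_l.\tag{6}$$

The pair $(j_l,\mathbf u_{l-1})$ is determined by $\phi$ and by which of $j_1,\dots,j_{l-1}$ belong to $U$. Given this information, $j_l\in U$ with probability $p$. So the policy that chooses $T_l\cap U$ has value $p(\gamma_1+\dots+\gamma_l)$. By Lemma 1, this value is at most $V_l$. Using Equation 6,

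$$\mathbb EV_N\ge p\sum_{l\ge1}\Pr(N\ge l)\gamma_l=\frac p\tau\,\mathbb E\gamma_N\ge\frac{p}{K\tau}(\mathrm{OPT}-\mathbb EV_N).$$

Rearranging proves the claim. ∎

**Lemma 4.** *For every $\theta$, the function in Equation 5 takes values in $[0,1]$, and $(f_\theta,P)$ is admissible.*

*Proof.* We have $0\le db\le dG\le S(d)\le S(D)$. So $f_\theta\in[0,1]$ and $f_\theta(\emptyset,\phi)=0$. For fixed $\theta$, the marks are independent Bernoulli($p$) variables, independent of the type. As an observation grows, $\ell$ cannot decrease, while $d$ and $b$ cannot increase. Below, all gains are multiplied by $S(D)$.

*An ordinary item, after the guide is chosen.* Its status is known, and its gain is

$$\rho^\ell b\,\mathbb 1\{d>0\},\qquad \rho^\ell\frac{db}{m},\qquad\text{or}\qquad \rho^\ell d\Big(1+\frac{b-1}{m}\Big)\mathbb 1\{b>0\},$$

according to whether it is unlucky, lucky and unmarked, or lucky and marked. Each expression is non-negative and cannot increase as the observation grows. Each is also at most

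$$\Gamma(d,\ell)=(1+G/m)\,\rho^\ell\max(d,G)\,\mathbb 1\{d>0\}.$$

*An ordinary item, before the guide is chosen.* It is lucky with probability $p$. By the choice of $\kappa$, its gain is

$$\Gamma(d,\ell)+p\rho^\ell S(d)/m.$$

Neither term can increase as the observation grows. The gain is at least $\Gamma(d,\ell)$, so it also dominates the gain at every extension that includes the guide.

*The guide.* Let $\psi(\ell)=\mathbb E(G-\mathrm{Bin}(\ell,p))^+$. Then $\psi(\ell)\le G$ and $0\le\psi(\ell)-\psi(\ell+1)\le p$. The gain is $\rho^\ell C(d,\ell)$, where

$$C(d,\ell)=\sum_{i=1}^d\big(\kappa\max(i,G)-\psi(\ell)\big).$$

Every summand is at least $(\kappa-1)G\ge1/m$. So $C$ is non-decreasing in $d$, and $C(d,\ell)\ge d/m$. It follows that

$$C(d,\ell+1)\le C(d,\ell)+d/m^2\le(1+1/m)\,C(d,\ell).$$

Since $\rho(1+1/m)\le1$, the gain is non-increasing in $\ell$. ∎

## B Unknown Type Models

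**Proof of Corollary 1(b).** Let $\mathcal Q$ contain all models whose probabilities $\mu_x$ and $Q_{x,i}(\cdot)$ are multiples of $1/m$, where $m=nB(M+Lq)$. Rounding the true parameters and coupling gives $\eta\le(M+Lq)/m=1/(nB)$. Moreover, $\log|\mathcal Q|\le M(1+Lq)\log(m+1)$. The claim follows from Theorem 1. ∎

**Proof of Corollary 1(c).** We build a shorter list from pairwise correlations, following the approach of [7, 6]. Write the states as $0$ and $1$, and let $p_{x,i}=Q_{x,i}(1)$ in the true model. The vectors $a_i=(\sqrt{\mu_x}\,p_{x,i})_{x\in[M]}$ have Euclidean norm at most one. For $i\ne j$, we have $\langle a_i,a_j\rangle=P(\phi[i]=\phi[j]=1)$.

Let $\delta=n^{-2/5}$, and choose each pair of items in $\lceil\delta^{-2}\log(Ln)\rceil$ episodes. This costs $\tilde O(KL^2n^{4/5})$ regret, which already proves the claim if the horizon is exhausted. By Hoeffding's inequality, with probability at least $1-1/n$ all empirical frequencies $C_{ij}$ are within $\delta$ of $\langle a_i,a_j\rangle$. The failure event adds at most $K$ to the regret, so we assume that it does not occur.

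Among the $a_i$, take a basis $(a_l)_{l\in S}$ of their span with maximum volume [4]. By Cramer's rule, every $a_i$ equals $\sum_{l\in S}c_la_l$ with $|c_l|\le1$. We enumerate $S$, vectors $\hat a_l$ in the unit ball for $l\in S$, and a probability vector $\hat\mu$. The grids are fine enough that one guess has the right $S$, $\|\hat a_l-a_l\|\le\delta$ and $\|\hat\mu-\mu\|_1\le\delta^2$. There are $(LMn)^{O(M^2)}$ guesses.

For each guess and each $i\notin S$, we use linear programming to find $\hat c\in[-1,1]^S$ such that $\hat a_i=\sum_l\hat c_l\hat a_l$ satisfies

$$|\langle\hat a_i,\hat a_j\rangle-C_{ij}|\le3M\delta\quad\text{for all }j\in S.$$

If there is no solution, we set $\hat a_i=0$. We add to $\mathcal Q$ the model with weights $\hat\mu$ and means $\hat p_{x,i}=\hat a_{i,x}/\sqrt{\hat\mu_x}$, clipped to $[0,1]$. The means are arbitrary when $\hat\mu_x=0$.

For the correct guess, the true coefficients $c$ are feasible, because their error is at most $(M+2)\delta$. So $v=\sum_l(\hat c_l-c_l)\hat a_l$ satisfies $|\langle v,\hat a_j\rangle|\le6M\delta$ for all $j\in S$. Therefore $\|v\|^2\le12M^2\delta$ and $\|\hat a_i-a_i\|\le\|v\|+M\delta\le5M\sqrt\delta$. By the Cauchy–Schwarz inequality,

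$$\sum_x\hat\mu_x|\hat p_{x,i}-p_{x,i}|\le\|\hat a_i-a_i\|+\|\sqrt{\hat\mu}-\sqrt\mu\|\le6M\sqrt\delta.$$

Coupling the types and then the items gives $\eta\le7LM\sqrt\delta=7LMn^{-1/5}$. Also, $H=O(M^2\log(LMn))$. Running PSM with this list in the remaining episodes adds $\tilde O(BLMn^{4/5})$ regret by Theorem 1. ∎
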